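# Minimax rates for affine stochastic delay equations observed with round-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary solution $X$ of the delay equation

$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du\Big)dt+dW(t)$$

is observed continuously on $[0,T]$, but only after rounding to a grid of mesh $\varepsilon$. The function $g$ ranges over the uniformly stable elements of a Sobolev ball of order $s>0$, and both constraints are assumed to hold strictly for some $g$. We prove that for $T\to\infty$ the minimax root mean squared $L^2$-error has the order

$$T^{-\frac{s}{2s+3}}+(\varepsilon^2/T)^{\frac{s}{2s+4}},$$

uniformly in $\varepsilon\in(0,1]$. Hence the rate found by Reiß for exact observations survives if and only if $\varepsilon=O(T^{-1/(4s+6)})$. At any fixed precision the rate drops to $T^{-s/(2s+4)}$, which is already attained from the sign of $X$. The lower bound holds for every time-invariant quantiser with at most $2/\varepsilon$ thresholds per unit interval.

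**Keywords:** stochastic delay equations; round-off; one-bit observations; stationary Gaussian process; minimax lower bound
**AMS subject classification:** 62G20, 62M09, 60G15, 34K50

## 1 Introduction

The memory of an affine stochastic delay equation

$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du\Big)dt+dW(t)\tag{1.1}$$

is described by the weight function $g\in L^2([-r,0])$. Here $W$ is a standard Brownian motion. A stationary solution exists when

$$v_0(g):=\sup\{\operatorname{Re}\lambda\mid\chi_g(\lambda)=0\}<0,\qquad\chi_g(\lambda):=\lambda-\int_{-r}^0e^{\lambda u}g(u)\,du.$$

Throughout, $X$ is this stationary solution, $r,s,S,\delta>0$ are fixed, and the parameter set is

$$\Theta:=\{g\in H^s([-r,0])\mid\|g\|_s\le S,\ v_0(g)\le-\delta\}.$$

We assume that some $g_0$ satisfies $\|g_0\|_s<S$ and $v_0(g_0)<-\delta$.

Reiß [Reiß00] showed that for $s>\frac12$ the minimax mean squared error over $\Theta$ has the order $T^{-2s/(2s+3)}$ when the path is known exactly up to time $T$. His Remark 5.9 raises the issue of round-off and suggests that numerical errors of order $T^{-1/2}$ are harmless. We determine how far his theorem extends to paths recorded with finite precision, and what replaces it beyond that point.

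**1.1. Definition.** A *quantiser* with the locally finite threshold set $\Lambda\subset\mathbb R$ is a function $f:\mathbb R\to\mathbb R$ which is constant on each component of $\mathbb R\setminus\Lambda$. Its minimax risk is

$$\mathcal R_T(f):=\inf_G\sup_{g\in\Theta}\mathbb E_g\big[\|G-g\|^2\big],$$

where $G$ runs through the $L^2([-r,0])$-valued estimators measurable with respect to $\mathcal G_T:=\sigma(f(X(t)),\,0\le t\le T)$. Rounding with mesh $\varepsilon$ and the sign quantiser are given by

$$f_\varepsilon(y):=\varepsilon\big(\lfloor y/\varepsilon\rfloor+\tfrac12\big),\qquad f_\infty(y):=\mathbf 1_{\{y\ge0\}}-\tfrac12.$$

Section 2 collects Gaussian estimates. Section 3 treats the convergence of empirical moments of the rounded increments, and Section 4 shows that their expectations determine $g$ in a stable way. This leads to a minimum distance estimator in Section 5. The central result is the lower bound, Theorem 6.4:

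> *Let $0<\varepsilon\le1$ and let $f$ be any quantiser with at most $2/\varepsilon$ thresholds in each interval $[y,y+1)$. Then for $T\ge T_0$*
> $$\mathcal R_T(f)\gtrsim T^{-\frac{2s}{2s+3}}+(\varepsilon^2/T)^{\frac{2s}{2s+4}}.$$

The estimator attains this bound, which gives Corollary 6.5:

> *Uniformly in $T\ge T_0$ and $\varepsilon\in(0,\infty]$,*
> $$\mathcal R_T(f_\varepsilon)\sim T^{-\frac{2s}{2s+3}}+\big(\min(\varepsilon,1)^2/T\big)^{\frac{2s}{2s+4}}.$$

The critical mesh is therefore $T^{-1/(4s+6)}$. No quantiser with a fixed number of thresholds achieves the rate of [Reiß00], nor even a better rate than the sign does. The critical mesh is much coarser than $T^{-1/2}$, but this depends on the errors being caused by rounding. Arbitrary errors of size $T^{-1/2}$ in the path cost, up to a logarithm, at least as much as keeping only the sign (Proposition 6.6).

The new exponent can be explained as follows. A perturbation of $g$ of width $h$ correlates the increments of $X$ over two time intervals of length $h$. Such an increment has size $\sqrt h$. It affects the observation only if $X$ is within about $\sqrt h$ of a threshold, which has probability about $\sqrt h/\varepsilon$. Both increments must be visible, so only the fraction $\min(1,h/\varepsilon^2)$ of the information remains. No usable likelihood is available for the rounded path, and we make this reasoning rigorous through a sign symmetry (Lemma 6.2).

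Adaptive estimation in (1.1) from the exact path is developed in [Reiß05]. Round-off for discretely sampled diffusions was studied in [DelJac97] and [Rosenbaum09], with a view to the diffusion coefficient. The comparison of $\varepsilon$ with $\sqrt h$ already governs those results. Recovering a Gaussian correlation from signs goes back to the arcsine law [VleckMid66], and our estimator builds on this idea; see [Hinich67] and [Kedem80] for time series. The recent lower bound of [ChengChen26] for one-bit Toeplitz covariance estimation is obtained by comparison with the unquantised data, a method which cannot detect a loss caused by quantisation. To our knowledge, a change of the minimax exponent through quantisation of a continuously observed Gaussian path has not been established before. Lemma 6.2 is inspired by the use of pivotal and revealed bits in the theory of noise sensitivity ([BKS99], [SchSteif10]).

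We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. The constants $C$ and $T_0$ depend only on $r,s,S,\delta,g_0$ and on the order of any moment involved. In particular, they do not depend on $g\in\Theta$ or on the quantiser. The $L^2$-norm is $\|\cdot\|$, the $H^s$-norm is $\|\cdot\|_s$, and $\langle\varphi,\mu\rangle:=\int\varphi\,d\mu$. The symbol $D$ denotes the distributional derivative on $\mathbb R$, $\Delta$ the forward difference of a sequence, and $\widehat\varphi(\xi):=\int\varphi(t)e^{-i\xi t}dt$.

## 2 The stationary solution

Put $\check g(t):=g(-t)$ on $[0,r]$ and $\check g:=0$ elsewhere. We use the following facts from [Reiß00, Section 2]. The fundamental solution $x$ is defined by $x=0$ on $(-\infty,0)$, $x(0)=1$ and $x'=\check g*x$ on $(0,\infty)$. Its Laplace transform is $1/\chi_g$, and

$$X(t)=\int_{-\infty}^tx(t-u)\,dW(u),\qquad q(t):=\mathbb E_g[X(0)X(t)]=\int x(u)x(u+t)\,du,\qquad\widehat q(\xi)=|\chi_g(i\xi)|^{-2}.$$

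The function $v_0$ is $L^2$-continuous [Reiß00, Theorem 2.6], so $\Theta$ is compact in $L^2$. Let $\rho:=q/q(0)$ and $\beta:=\delta/2$, and let $\mathcal F_t$ be generated by the increments of $W$ up to time $t$.

**2.1. Lemma.** *The following holds uniformly in $g\in\Theta$.*

*(a) $|\chi_g(i\xi)|^2\sim1+\xi^2$. Hence $\operatorname{Var}_g\langle X,\mu\rangle\sim\|\mu\|^2_{H^{-1}(\mathbb R)}$ for finite signed measures $\mu$ of compact support.*

*(b) $|x(t)|+|x'(t)|+|q''(t)|\lesssim e^{-\beta t}$ for $t>0$, and $\|x''\|_{L^2(0,\infty)}\lesssim1$.*

*(c) $q'=\check g*q$ on $(0,\infty)$, $D^2q=-\delta_0+q''(|\cdot|)$, and $\|q\|_{H^{s+3}(0,r)}\lesssim1$.*

*Proof.* On the half plane $\operatorname{Re}\lambda\ge-\beta$ the function $\chi_g$ has no zero and $|\chi_g(\lambda)-\lambda|\lesssim1$. Compactness of $\Theta$ gives $|\chi_g(\lambda)|\sim1+|\lambda|$ there, which proves (a).

On the same half plane $\chi_g(\lambda)^{-1}-(\lambda+\delta)^{-1}=O((1+|\lambda|)^{-2})$. Laplace inversion along its boundary yields $|x(t)|\lesssim e^{-\beta t}$. Extend $x'$ by zero to the negative axis. For $t>0$ we have $x'=\check g*x$, $x''=\check g+\check g*x'$ and

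$$q'(t)=\int_0^\infty x(u)x'(u+t)\,du,\qquad q''(t)=-x'(t)-\int_0^\infty x'(u)x'(u+t)\,du.$$

These formulas give (b), the identities $q'=\check g*q$ and $q'(0+)=-\frac12$, and the bound $\|q''\|_{H^1(0,r)}\lesssim1$. The formula for $D^2q$ follows because $q$ is even. Consequently, on $(0,r)$,

$$q'''(t)=-\check g(t)+\int_0^tq''(t-u)\check g(u)\,du+\int_t^rq''(u-t)\check g(u)\,du.$$

Both integrals are Volterra convolutions, the second after a reflection. Let $a\in H^m(0,r)$ with $m\in\mathbb N$. The Volterra operator $b\mapsto a*b$ is bounded on $L^2(0,r)$. By $(a*b)'=b(0)a+a*b'$ and induction it is bounded on $H^m(0,r)$, hence by interpolation on all intermediate spaces. Thus $q''\in H^m$ implies $q'''\in H^{\min(s,m)}$, with uniform bounds. Iteration from $m=1$ finishes the proof. $\square$

Since $\|\delta_0\pm\delta_t\|_{H^{-1}}^2\sim1\pm e^{-t}$, the lemma gives for $t>0$

$$q(0)\sim1,\quad1-\rho(t)\sim t\wedge1,\quad1+\rho(t)\sim1,\quad V(t):=\operatorname{Var}[X(t)\mid\mathcal F_0]=\int_0^tx^2\sim t\wedge1.\tag{2.1}$$

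The drift in (1.1) is Gaussian with bounded variance. For every fixed $p\ge1$ we therefore have

$$\mathbb E_g\Big[\sup_{0\le t\le h}|X(t)-X(0)|^p\Big]\lesssim h^{p/2},\qquad0<h\le\max(1,r).\tag{2.2}$$

**2.2. Lemma.** *Let $t\ge0$, let $A$ be $\mathcal F_0$-measurable, and let $B$ be a function of $(X(u),\,t\le u\le t+r)$. Then $|\operatorname{Cov}(A,B)|\lesssim e^{-\beta t}\|A\|_{L^2}\|B\|_{L^2}$.*

*Proof.* The maximal correlation between two jointly Gaussian families equals the maximal correlation between their linear spans [KolRoz60]. So let $B=\langle X,\mu\rangle$ with $\mu$ finitely supported in $[t,t+r]$. For $u<0$, the restriction of $x(\cdot-u)$ to this interval has an extension whose $H^1(\mathbb R)$-norm is $\lesssim e^{-\beta(t-u)}$. Hence

$$\operatorname{Var}\mathbb E[B\mid\mathcal F_0]=\int_{-\infty}^0\langle x(\cdot-u),\mu\rangle^2du\lesssim e^{-2\beta t}\|\mu\|^2_{H^{-1}}\lesssim e^{-2\beta t}\operatorname{Var}B.\qquad\square$$

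The next estimate enters both the upper and the lower bound. For a threshold set $\Lambda$ put

$$\omega(\sigma):=\sigma^{-1}\sup_y\#\big(\Lambda\cap[y,y+\sigma)\big).$$

**2.3. Lemma.** *Let $t_1<\dots<t_k$ with $k\le4$, and put $\tau_1:=1$ and $\tau_i:=(t_i-t_{i-1})\wedge1$ for $i\ge2$. Let $M=1+\max_\alpha|\ell_\alpha|$ for finitely many centred variables $\ell_\alpha$ which are jointly Gaussian with the $X(t_i)$, and assume $\mathbb E[M^8]\lesssim1$. Then for all $\eta>0$*

$$\mathbb E\Big[M^4\prod_{i=1}^k\mathbf 1_{\{\operatorname{dist}(X(t_i),\Lambda)\le\eta M\}}\Big]\lesssim\prod_{i=1}^k\eta\,\omega(\sqrt{\tau_i}).$$

*Proof.* The sum of an $N(a,\sigma^2)$-density over any translate of $\Lambda$ is $\lesssim\omega(\sigma)$. This law therefore gives mass $\lesssim\eta\omega(\sigma)$ to the $\eta$-neighbourhood of $\Lambda$. Note also that $\sigma\sim\sigma'$ implies $\omega(\sigma)\sim\omega(\sigma')$.

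Let $\zeta=(\zeta_1,\dots,\zeta_k)$ arise from $X(t_1),\dots,X(t_k)$ by Gram–Schmidt orthonormalisation. By (2.1) the coefficient of $\zeta_i$ in $X(t_i)$ has the order $\sqrt{\tau_i}$. Define $M^\perp$ like $M$, with $\ell_\alpha-\mathbb E[\ell_\alpha\mid\zeta]$ in place of $\ell_\alpha$. Then $M^\perp$ is independent of $\zeta$. Since the $\ell_\alpha$ have bounded variances, $|M-M^\perp|\lesssim|\zeta|$, and so $\mathbb E[(M^\perp)^8]\lesssim1$.

On the shell $R-1\le|\zeta|<R$, $R\in\mathbb N$, we have $M\lesssim RM^\perp$. There the density of $\zeta$ is at most $4e^{-(R-1)^2/4}$ times the $N(0,2I)$-density. Integrating out $\zeta_k,\dots,\zeta_1$ in turn bounds the expectation by a constant times

$$\sum_{R\ge1}e^{-(R-1)^2/4}\,\mathbb E\big[(RM^\perp)^{4+k}\big]\prod_{i=1}^k\eta\,\omega(\sqrt{\tau_i}).\qquad\square$$

## 3 Convergence results

In Sections 3 to 5 two cases are treated together:

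- $f=f_\varepsilon$ with $0<\varepsilon\le1$ and $\Lambda=\varepsilon\mathbb Z$;
- $f=f_\infty$ and $\Lambda=\{0\}$, where $\varepsilon$ is to be read as $1$ in all formulas.

In both cases $f$ jumps by $\varepsilon$ at each point of $\Lambda$, and $f(y)=\iota y+f^\circ(y)$ with $\iota\in\{0,1\}$ and $|f^\circ|\le\varepsilon/2$.

Let $n\ge\lceil s\rceil+4$ be an integer with $h:=r/n\le1$. Let $T\ge2r+2$ and $N:=\lfloor(T-r)/h\rfloor\sim T/h$. Put

$$Y_i:=f(X(ih)),\qquad\kappa(t):=1+\varepsilon/\sqrt t,\qquad\kappa_j:=\kappa(jh)\ \ (j\ge1),\qquad\kappa_0:=\kappa_1.$$

We shall use that $\varepsilon\le\sqrt h\,\kappa_1$ and that $\kappa_j\le\kappa_i\le\sqrt{j/i}\,\kappa_j$ for $1\le i\le j$.

**3.1. Definition.** For $k\in\{0,2,3\}$ and $1\le j\le n-k$ define $U_{k,j}(i)$ by

$$U_{0,j}(i):=(Y_{i+j}-Y_i)^2,\quad U_{2,j}(i):=2\Delta Y_i\,\Delta Y_{i+j+1},\quad U_{3,j}(i):=2\Delta Y_i\,\Delta^2Y_{i+j+1},$$

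and put $U_*(i):=Y_i^2$. Let $\bar U$ be the vector of their averages over $0\le i<N$, and let $\mathbf m(g):=\mathbb E_g[\bar U]$. For vectors indexed in this way set

$$|z|_n^2:=h^{-3}z_*^2+h^{-5}\Big(\sum_{j=1}^n\frac{z_{0,j}^2}{j^4\kappa_j^2}+\sum_{j=1}^{n-2}\frac{z_{2,j}^2}{j^2\kappa_j^2}+\sum_{j=1}^{n-3}\frac{z_{3,j}^2}{\kappa_j^2}\Big).$$

The vector $\bar U$ is $\mathcal G_T$-measurable. Let

$$w(t):=\mathbb E_g\big[(f(X(t))-f(X(0)))^2\big]$$

be the variogram of the rounded process. Stationarity and polarisation show that $\mathbf m(g)_{k,j}$ is the $k$-th difference of the sequence $(w(ih))_i$ at $j$.

**3.2. Lemma.** *For integers $i_1\le\dots\le i_k$ with $k\le4$, and for $1\le j\le n$,*

$$\mathbb E|\Delta Y_{i_1}\cdots\Delta Y_{i_k}|\lesssim h^{k/2}\prod_{m=1}^{k-1}\kappa_{i_{m+1}-i_m},\qquad\mathbb E[(Y_j-Y_0)^4]\lesssim(jh)^2\kappa_j^3.$$

*Proof.* Put $M:=1+h^{-1/2}\max_m|X((i_m+1)h)-X(i_mh)|$. This variable has bounded moments by (2.2), and

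$$|\Delta Y_{i_m}|\le(\varepsilon+\sqrt h)\,M\,\mathbf 1_{\{\operatorname{dist}(X(i_mh),\Lambda)\le\sqrt hM\}}.$$

If $\varepsilon\le\sqrt h$, the first claim follows by omitting the indicators. Otherwise let $k'$ be the number of distinct indices. Since $\omega(\sqrt{t\wedge1})\lesssim\kappa(t)/\varepsilon$, Lemma 2.3 gives the bound $\varepsilon^k(\sqrt h/\varepsilon)^{k'}$ times the factors $\kappa$ belonging to the nonzero gaps. Now use $\varepsilon^k(\sqrt h/\varepsilon)^{k'}\le h^{k/2}\kappa_0^{k-k'}$. The same argument with step $jh$ and four equal indices proves the second claim. $\square$

**3.3. Lemma.** *For $1\le d\le n$ put $b_d:=h^{7/4}+\varepsilon d^{-7/4}$. Then*

$$\big|\mathbb E[\Delta^2Y_{i+d}\mid\mathcal F_{ih}]\big|\lesssim b_d+R$$

*with a random variable $R\ge0$ satisfying $\|R\|_{L^4}\lesssim h^4$.*

*Proof.* Take $i=0$. Given $\mathcal F_0$, the law of $X(t)$ is $N(a(t),V(t))$ with $a(t)=\int_{-\infty}^0x(t-u)\,dW(u)$. By Lemma 2.1(b) and the stochastic Fubini theorem, $a$ and $a'$ are absolutely continuous on $(0,2r]$, and $a'(t)$, $a''(t)$ are centred Gaussian with bounded variances. On this interval $V(t)\sim t$ and $|V'|+|V''|\lesssim1$.

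The integral $H(a,V)$ of $f^\circ$ with respect to $N(a,V)$ satisfies $|\partial_a^k\partial_V^lH|\lesssim\varepsilon V^{-k/2-l}$. For $y(t):=\mathbb E[f(X(t))\mid\mathcal F_0]=\iota a(t)+H(a(t),V(t))$ the chain rule gives

$$|y''(t)|\lesssim\varepsilon t^{-2}+(1+\varepsilon t^{-3/2})\big(1+a'(t)^2+|a''(t)|\big).$$

Let $Z$ be the average of the last bracket over $[dh,(d+2)h]$. All moments of $Z$ are bounded, and

$$\big|\mathbb E[\Delta^2Y_d\mid\mathcal F_0]\big|\le h\int_{dh}^{(d+2)h}|y''|\lesssim\varepsilon d^{-2}+(h^2+\varepsilon h^{1/2}d^{-3/2})Z.$$

On $\{Z\le h^{-1/4}\}$ this is $\lesssim b_d$, because $h\lesssim1/d$. Take $R:=Z\mathbf 1_{\{Z>h^{-1/4}\}}$. $\square$

**3.4. Theorem.** *Uniformly in $g\in\Theta$,*

$$\mathbb E_g\big[|\bar U-\mathbf m(g)|_n^2\big]\lesssim T^{-1}(h^{-3}+\varepsilon^2h^{-4}).$$

*Proof.* The right hand side has the order $T^{-1}h^{-3}\kappa_1^2$. Each statistic $U(i)$ depends only on the path in $[ih,ih+r]$. By Lemma 2.2, its average has variance $\lesssim T^{-1}\mathbb E[U(0)^2]$. Moreover $\mathbb E[U_*(0)^2]\lesssim1$, and Lemma 3.2 gives

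$$\mathbb E[U_{0,j}(0)^2]\lesssim j^2h^2\kappa_j^3,\qquad\mathbb E[U_{2,j}(0)^2]+\mathbb E[U_{3,j}(0)^2]\lesssim h^2\kappa_1^2\kappa_j.\tag{3.1}$$

Since $\sum j^{-2}<\infty$, this settles all terms except those with $k=3$.

Fix $j$, write $U:=U_{3,j}$ and put $C_l:=\operatorname{Cov}(U(0),U(l))$. For $l\le2$ we use (3.1). For $l\ge3$ let $d:=\min(l-2,j)$. We claim that

$$C_l\lesssim e^{-\beta lh}\,h^{3/2}\kappa_1\min(\kappa_1,\sqrt d\,\kappa_j)\,b_d.\tag{3.2}$$

Put $i:=l+j+1-d=\max(j+3,l+1)$ and $P:=\mathbb E[\Delta^2Y_{l+j+1}\mid\mathcal F_{ih}]$. Both $U(0)$ and $\Delta Y_l$ are $\mathcal F_{ih}$-measurable.

First let $l<2n$, so that $e^{-\beta lh}\sim1$. The variables $U(0)$ and $U(l)$ have the same mean. Lemma 3.3, Hölder's inequality and $\|\Delta Y_0\|_{L^4}\lesssim1$ yield

$$C_l\le\mathbb E[U(0)U(l)]=2\,\mathbb E[U(0)\Delta Y_l\,P]\lesssim b_d\max_{a\in\{j+1,j+2\}}\mathbb E|\Delta Y_0\,\Delta Y_a\,\Delta Y_l|+h^4.$$

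By Lemma 3.2 the expectation on the right is always $\lesssim h^{3/2}\kappa_1^2$. If $l>a$, it is $\lesssim h^{3/2}\kappa_j\kappa_1$. If $l\le a$, it is $\lesssim h^{3/2}\kappa_1\kappa_{a-l}$. In this case $d=l-2$ and $j\le2l\max(a-l,1)$, so that $\kappa_{a-l}\lesssim\sqrt d\,\kappa_j$. As $h^4\le h^{3/2}b_d$, (3.2) follows.

Now let $l\ge2n$, so that $d=j$ and $i=l+1$. By the Markov property of the segments of $X$, the variable $\Delta Y_l\,P$ is a function of the path in $[ih-r,ih]$. Since $U(0)$ is $\mathcal F_r$-measurable, Lemmas 2.2, 3.2 and 3.3 give

$$C_l=2\operatorname{Cov}(U(0),\Delta Y_l\,P)\lesssim e^{-\beta lh}\cdot h\kappa_1\kappa_j^{1/2}\cdot(h\kappa_1)^{1/2}b_j.$$

This proves (3.2), because $(\kappa_1\kappa_j)^{1/2}\le\min(\kappa_1,\sqrt j\,\kappa_j)$.

Inserting $b_d$ and $\varepsilon\le\sqrt h\,\kappa_1$ into (3.2), we obtain

$$C_l\lesssim e^{-\beta lh}\kappa_1^2\big(h^{13/4}+h^2\kappa_jd^{-5/4}\big).$$

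Therefore

$$\operatorname{Var}\bar U_{3,j}\le\frac2N\sum_{l\ge0}\max(C_l,0)\lesssim T^{-1}\kappa_1^2\kappa_j\big(h^3+h^2j^{-5/4}\big).$$

Multiplication by $h^{-5}\kappa_j^{-2}$ and summation over $j\le n-3$ give the order $T^{-1}h^{-3}\kappa_1^2$. $\square$

## 4 Properties of the rounded variogram

We pass from $w$ to $\rho$ and from $\rho$ to $g$. Subscripts $1$ and $2$ refer to two parameters $g_1,g_2\in\Theta$.

**4.1. Lemma.** $\|g_1-g_2\|\lesssim\|\rho_1-\rho_2\|_{H^3(0,r)}$.

*Proof.* Put $e:=\check g_1-\check g_2$. We first show $\|e\|\lesssim\|q_1*e\|_{H^2(0,r)}$, which is the lower estimate in [Reiß00, Theorem 4.2]. By Lemma 2.1(c),

$$e=q_1''(|\cdot|)*e-(q_1*e)''.$$

The Fourier transform of $q_1''(|\cdot|)$ is $1-\xi^2|\chi_{g_1}(i\xi)|^{-2}=O((1+|\xi|)^{-1})$. Thus

$$\|q_1''(|\cdot|)*e\|^2\lesssim\|e\|_{H^{-1}(\mathbb R)}^2\lesssim\langle q_1*e,e\rangle\le\|q_1*e\|_{L^2(0,r)}\|e\|,$$

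and the estimate follows.

With $u:=\rho_1-\rho_2$, Lemma 2.1(c) gives $\rho_1*e=u'-u*\check g_2$ on $(0,r)$. Since $u$ is even, $D^2u=2u'(0+)\delta_0+u''(|\cdot|)$. Hence $\|u*\check g_2\|_{H^2(0,r)}\lesssim\|u\|_{H^2(0,r)}$, which completes the proof. $\square$

For standard normal variables $\zeta,\zeta'$ which are jointly Gaussian with correlation $1-v$, define

$$F(\sigma,v):=\mathbb E\big[(f(\sigma\zeta)-f(\sigma\zeta'))^2\big].$$

Then $w(t)=F(\sqrt{q(0)},1-\rho(t))$.

**4.2. Lemma.** *For $\sigma\sim1$, $v>0$ and $2-v\gtrsim1$,*

$$\partial_vF(\sigma,v)\sim\kappa(v),\qquad|\partial_\sigma^k\partial_v^lF(\sigma,v)|\lesssim v^{1-l}\kappa(v)\quad(k\le1,\ l\le4).$$

*In the case of rounding, $\partial_\sigma\mathbb E[f(\sigma\zeta)^2]\gtrsim1$. In the case of the sign, $\partial_\sigma F=0$.*

*Proof.* The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner [Plackett54]. Writing the increments of $f$ as sums of jumps, we obtain

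$$F(\sigma,v)=\int_0^v\frac{\varepsilon^2}{\pi\sqrt{y(2-y)}}\sum_{\lambda,\lambda'\in\Lambda}\exp\Big(-\frac{(\lambda-\lambda')^2}{4\sigma^2y}-\frac{(\lambda+\lambda')^2}{4\sigma^2(2-y)}\Big)dy.$$

For $\Lambda=\{0\}$ all claims can be read off. For $\Lambda=\varepsilon\mathbb Z$ write $\lambda-\lambda'=i\varepsilon$ and $\lambda+\lambda'=i'\varepsilon$, where $i\equiv i'$ modulo $2$. For $c\sim1$ and $\varepsilon\le1$,

$$\varepsilon\sum_{i'\equiv i}e^{-c(i'\varepsilon)^2}\sim1,\qquad\frac\varepsilon{\sqrt y}\sum_{i\in\mathbb Z}e^{-c(i\varepsilon)^2/y}\sim\kappa(y).$$

So the integrand has the order $\kappa(y)$. Applying $y^l\partial_y^l\partial_\sigma^k$ multiplies each of its summands by a polynomial in $(\lambda-\lambda')^2/y$ and $(\lambda+\lambda')^2$ with bounded coefficients. This polynomial is absorbed by halving the exponent. Together with $\int_0^v\kappa\le2v\kappa(v)$, this proves the bounds on $F$.

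Finally, $f_\varepsilon(y)^2=\varepsilon^2/4+\sum_{i\ge1}2i\varepsilon^2\mathbf 1_{\{|y|>i\varepsilon\}}$ almost everywhere. Hence

$$\partial_\sigma\mathbb E[f_\varepsilon(\sigma\zeta)^2]=\frac{4\varepsilon}{\sqrt{2\pi}\,\sigma^2}\sum_{i\ge1}(i\varepsilon)^2e^{-(i\varepsilon)^2/(2\sigma^2)}\gtrsim1.\qquad\square$$

**4.3. Lemma.** *For $u\in H^{s+3}(0,r)$ and $u_j:=u(jh)$,*

$$\|u\|_{H^3(0,r)}^2\lesssim h^{-5}\sum_{j=1}^{n-3}(\Delta^3u_j)^2+h\sum_{j=1}^nu_j^2+h^{2s}\|u\|_{H^{s+3}(0,r)}^2.$$

*Proof.* Put $L:=\lceil s\rceil+4$ and cover $[0,r]$, with bounded overlap, by intervals $I=[ah,(a+L)h]\subset[0,r]$ with integer $a$. For polynomials $p$ of degree less than $L$,

$$\|p'''\|^2_{L^2(I)}\lesssim h^{-5}\sum_{j=a+1}^{a+L-3}(\Delta^3p_j)^2.$$

Indeed, both sides vanish exactly on the polynomials of degree at most two, and they scale in the same way. By the Bramble–Hilbert lemma (see [DupScott80] for fractional orders), some such $p$ satisfies $\|u'''-p'''\|_{L^2(I)}\lesssim h^s|u'''|_{H^s(I)}$, with the Sobolev seminorm on the right. Also $|\Delta^3(u-p)_j|\lesssim h^{5/2}\|u'''-p'''\|_{L^2(I)}$ for the indices $j$ in the sum. Summation over the intervals bounds $\|u'''\|^2$ as claimed.

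The quadratic Taylor polynomial $p_0$ of $u$ at zero satisfies $\|u-p_0\|_{H^3}+\|u-p_0\|_\infty\lesssim\|u'''\|$. It remains to use $\|p_0\|_{H^3}^2\lesssim h\sum_{j=1}^np_0(jh)^2$. $\square$

**4.4. Theorem.** *For all $g_1,g_2\in\Theta$,*

$$\|g_1-g_2\|\lesssim|\mathbf m(g_1)-\mathbf m(g_2)|_n+h^s.$$

*Proof.* Put $\sigma_i:=\sqrt{q_i(0)}$, $v_i:=1-\rho_i$, $u:=v_1-v_2$ and $z:=w_1-w_2$. Let $K(t)$ and $J(t)$ be the averages of $\partial_vF$ and $\partial_\sigma F$ over the line segment from $(\sigma_2,v_2(t))$ to $(\sigma_1,v_1(t))$. Then $z=Ku+J(\sigma_1-\sigma_2)$, that is,

$$u=Az-B(\sigma_1-\sigma_2),\qquad A:=1/K,\quad B:=J/K.$$

On $(0,r]$ we have $v_i(t)\sim t$, $2-v_i\gtrsim1$ and $|v_i'|+|v_i''|\lesssim1$. The function $p:=|v_1'''|+|v_2'''|$ is bounded in $L^2(0,r)$. Lemma 4.2 and the chain rule give $K\sim\kappa$, $|K^{(k)}|\lesssim\kappa t^{-k}$ for $k\le2$, and $|K'''|\lesssim\kappa(t^{-3}+t^{-1}p)$. The same upper bounds with an additional factor $t$ hold for $J$. Consequently

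$$|A^{(k)}|\lesssim\frac{t^{-k}}\kappa\ \ (k\le2),\qquad|A'''|\lesssim\frac{t^{-3}+t^{-1}p}\kappa,\qquad|B|\lesssim1,\qquad|B'''|\lesssim t^{-2}+p.$$

Evaluate all functions at the points $jh$, $j\ge1$. Then $|\Delta^kA_j|\lesssim\kappa_j^{-1}j^{-k}$ for $k\le2$. The Cauchy–Schwarz inequality gives

$$|\Delta^3A_j|\lesssim\kappa_j^{-1}(j^{-3}+h^{3/2}j^{-1})\lesssim\kappa_j^{-1}j^{-2},\qquad\sum_{j=1}^{n-3}(\Delta^3B_j)^2\lesssim h^2.$$

By the discrete Leibniz rule,

$$|\Delta^3(Az)_j|\lesssim\kappa_j^{-1}\big(|\Delta^3z_j|+j^{-1}|\Delta^2z_j|+j^{-2}(|z_j|+|z_{j+1}|)\big).$$

According to Lemma 4.2, either $B=0$ or $|\sigma_1-\sigma_2|\lesssim|\mathbf m(g_1)_*-\mathbf m(g_2)_*|$. Using also $hn^4\lesssim h^{-5}$, we arrive at

$$h^{-5}\sum_{j=1}^{n-3}(\Delta^3u_j)^2+h\sum_{j=1}^nu_j^2\lesssim|\mathbf m(g_1)-\mathbf m(g_2)|_n^2.$$

Lemmas 2.1(c), 4.3 and 4.1 now give the assertion. $\square$

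## 5 Construction of the estimator

Define

$$G_{T,n}\in\operatorname*{argmin}_{g\in\Theta}|\bar U-\mathbf m(g)|_n.$$

The minimum is attained because $\mathbf m$ is continuous on the compact set $\Theta$. Since $\bar U$ takes only countably many values, the minimiser can be chosen measurably. Put

$$h_T:=\max\big(T^{-\frac1{2s+3}},\,(\varepsilon^2/T)^{\frac1{2s+4}}\big).\tag{5.1}$$

Note that $h_T\to0$ uniformly in $\varepsilon\le1$.

**5.1. Theorem.** *Let $f=f_\varepsilon$ with $0<\varepsilon\le1$, or let $f=f_\infty$ with $\varepsilon$ read as $1$. For $T\ge T_0$ and $n=\lceil r/h_T\rceil$,*

$$\sup_{g\in\Theta}\mathbb E_g\big[\|G_{T,n}-g\|^2\big]\lesssim T^{-\frac{2s}{2s+3}}+(\varepsilon^2/T)^{\frac{2s}{2s+4}}.$$

*Proof.* By definition, $|\mathbf m(G_{T,n})-\mathbf m(g)|_n\le2|\bar U-\mathbf m(g)|_n$. Theorems 4.4 and 3.4 bound the risk by a multiple of $h^{2s}+T^{-1}(h^{-3}+\varepsilon^2h^{-4})$. For $h\sim h_T$ this is $\lesssim h_T^{2s}$. $\square$

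**5.2. Remark.** The estimator uses the rounded path only at the times $ih$. It requires knowledge of $s$, $S$ and $\delta$. Since an exact path can always be rounded, the theorem also yields the rate of [Reiß00, Theorem 5.8] without the restriction $s>\frac12$, although for a different estimator.

## 6 Asymptotic lower bound

Now let $0<\varepsilon\le1$, and let $f$ be any quantiser with at most $2/\varepsilon$ thresholds in each interval $[y,y+1)$. Then

$$\omega(\sigma)\le2/(\varepsilon\sigma),\qquad0<\sigma\le1.\tag{6.1}$$

Let $T\ge1$ and $0<h\le\min(1,r/3)$. An *$h$-test* is a variable $\Phi=\Phi_0(X(t_1),\dots,X(t_m))$ with distinct $t_\alpha\in[0,T]$, where $\Phi_0:\mathbb R^m\to[0,1]$ is smooth with bounded derivatives and

$$\partial_\alpha\Phi_0(y)=0\quad\text{whenever }\operatorname{dist}(y_\alpha,\Lambda)>\sqrt h.\tag{6.2}$$

For a function $\varphi$ write $\partial_\varphi:=\sum_\alpha\varphi(t_\alpha)\partial_\alpha$. None of the constants below depends on $m$ or $\Phi_0$.

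**6.1. Lemma.** *For $g,g'\in\Theta$ and $A\in\mathcal G_T$, the difference $|\mathbb P_g(A)-\mathbb P_{g'}(A)|$ is at most the supremum of $|\mathbb E_g\Phi-\mathbb E_{g'}\Phi|$ over all $h$-tests.*

*Proof.* With respect to $\mathbb P_g+\mathbb P_{g'}$, the event $A$ can be approximated by events depending on finitely many $f(X(t_\alpha))$. Regard the indicator of such an event as a function on $\mathbb R^m$, and mollify it with a kernel of radius $\eta<\sqrt h$. The result satisfies (6.2). As $\eta\to0$, it converges to the indicator at every point without a coordinate in $\Lambda$, hence almost surely under both laws. $\square$

Fix a nonzero $b\in C_c^\infty((0,1))$ with $|b|\le1$, and put $\varphi(t):=\sqrt h\,b(t/h)$. The next lemma quantifies the loss of information.

**6.2. Lemma.** *Let $y\in\mathbb R$ and $\tau\ne0$. Put $\varphi_i:=\varphi(\cdot-y-ih)$ and $\bar\varphi_i:=\varphi_i(\cdot+\tau)$. For every $g\in\Theta$ and every $h$-test $\Phi$,*

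$$\Big|\sum_{i\in\mathbb Z}\mathbb E_g[\partial_{\varphi_i}\partial_{\bar\varphi_i}\Phi]\Big|\lesssim\sqrt{T/h}\;\min(1,\sqrt h/\varepsilon)\;(|\tau|\wedge1)^{-1/4}.$$

*Proof.* Put $y_i:=y+ih$, $I_i:=[y_i,y_i+h]$ and $\bar I_i:=I_i-\tau$. Only indices for which $I_i$ meets $[0,T]$ contribute. Their number is $\lesssim T/h$, and all sums below are restricted to them. Let $\mathcal T$ be the finite set of all points $t_\alpha$, $y_i$ and $y_i-\tau$.

We first split independent Gaussian components off $X$. The $\varphi_i$ have disjoint supports and bounded $H^1(\mathbb R)$-norms, and so do the $\bar\varphi_i$. Bessel's inequality and Lemma 2.1(a) give, for signed measures $\mu$ on $\mathcal T$,

$$\sum_i\big(\langle\varphi_i,\mu\rangle^2+\langle\bar\varphi_i,\mu\rangle^2\big)\lesssim\|\mu\|_{H^{-1}}^2\lesssim\operatorname{Var}_g\langle X,\mu\rangle.$$

For a constant $c\in(0,1]$, the matrix

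$$q(t-t')-c^2\sum_i\big(\varphi_i(t)\varphi_i(t')+\bar\varphi_i(t)\bar\varphi_i(t')\big),\qquad t,t'\in\mathcal T,$$

is therefore positive semidefinite. On $\mathcal T$ we may thus realise $X$ as

$$X=Z+c\sum_i(\xi_i\varphi_i+\bar\xi_i\bar\varphi_i),$$

where $Z$ is centred Gaussian and all $\xi_i,\bar\xi_i$ are standard normal, independent of each other and of $Z$. Gaussian integration by parts gives

$$c^2\,\mathbb E[\partial_{\varphi_i}\partial_{\bar\varphi_i}\Phi]=\mathbb E[\xi_i\bar\xi_i\Phi].\tag{6.3}$$

Let $\mathcal H$ be generated by $Z$ and all the absolute values $|\xi_i|,|\bar\xi_i|$. Given $\mathcal H$, the signs of the $\xi_i,\bar\xi_i$ are independent and uniform. Put

$$e(t):=c\sum_i\big(|\xi_i\varphi_i(t)|+|\bar\xi_i\bar\varphi_i(t)|\big),$$

and call $t\in\mathcal T$ *critical* if $\operatorname{dist}(Z(t),\Lambda)\le\sqrt h+e(t)$. Let $A_i\in\mathcal H$ be the event that both $I_i$ and $\bar I_i$ contain a critical point.

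Suppose that $I_i$ contains no critical point. Moving the coefficient $\xi_i$ from $|\xi_i|$ to $-|\xi_i|$ changes $X$ only on $I_i$. There its values stay at distance more than $\sqrt h$ from $\Lambda$, whatever the other signs are. By (6.2), $\Phi$ does not depend on the sign of $\xi_i$. The same applies to $\bar I_i$ and $\bar\xi_i$. Hence $\mathbb E[\xi_i\bar\xi_i\Phi\mid\mathcal H]=0$ outside $A_i$.

The variables $\xi_i\bar\xi_i\mathbf 1_{A_i}$ are orthogonal, again by the conditional independence of the signs. Since $0\le\Phi\le1$, we obtain

$$\Big|\sum_i\mathbb E[\xi_i\bar\xi_i\Phi]\Big|=\Big|\mathbb E\Big[\Phi\sum_i\xi_i\bar\xi_i\mathbf 1_{A_i}\Big]\Big|\le\Big(\sum_i\mathbb E[\xi_i^2\bar\xi_i^2\mathbf 1_{A_i}]\Big)^{1/2}.\tag{6.4}$$

Each summand on the right is at most one. For a second bound fix $i$, and let $M-1$ be the largest absolute value among the following variables:

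- the at most six coefficients $\xi_l,\bar\xi_l$ whose bumps do not vanish identically on $I_i\cup\bar I_i$;
- the increments $h^{-1/2}(X(t)-X(y_i))$ for $t\in\mathcal T\cap I_i$;
- the increments $h^{-1/2}(X(t)-X(y_i-\tau))$ for $t\in\mathcal T\cap\bar I_i$.

By (2.2), $\mathbb E[M^8]\lesssim1$. On $I_i\cup\bar I_i$ we have $|X-Z|\le e\le2\sqrt hM$. On $A_i$, both $X(y_i)$ and $X(y_i-\tau)$ are therefore within $6\sqrt hM$ of $\Lambda$. Lemma 2.3 and (6.1) give

$$\mathbb E[\xi_i^2\bar\xi_i^2\mathbf 1_{A_i}]\lesssim h\varepsilon^{-2}(|\tau|\wedge1)^{-1/2}.$$

Insert the smaller of the two bounds into (6.4) and use (6.3). $\square$

Let $k(t):=\int\varphi(y+t)\varphi(y)\,dy$. For $u\in[r/3,2r/3]$ define $\psi_u$ on $[-r,0]$ by

$$\check\psi_u(t):=\sqrt h\,k'''(t-u).$$

Then $\psi_u=h^{-1/2}\Psi((\cdot+u)/h)$ for a fixed nonzero $\Psi\in C_c^\infty((-1,1))$.

**6.3. Proposition.** *Suppose that $g+\theta\psi_u\in\Theta$ for all $|\theta|\le\gamma$. Then*

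$$\sup_{A\in\mathcal G_T}\big|\mathbb P_{g+\gamma\psi_u}(A)-\mathbb P_{g-\gamma\psi_u}(A)\big|\lesssim\gamma h\sqrt T\,\min(1,\sqrt h/\varepsilon).$$

*Proof.* Let $x$ and $q$ belong to $g+\theta\psi_u$. Differentiating $\widehat q=|\chi(i\cdot)|^{-2}$ gives

$$\partial_\theta\widehat q=2\operatorname{Re}\big(\widehat{\check\psi_u}\,\widehat x\big)\,\widehat q.$$

By dominated convergence, $\partial_\theta q(t)=p(t)+p(-t)$ with

$$p:=\check\psi_u*x*q=\sqrt h\;k(\cdot-u)*\nu,\qquad\nu:=Dx*D^2q.$$

Since $Dx=\delta_0+x'$, Lemma 2.1 shows that $\nu+\delta_0$ has a density bounded by a multiple of $e^{-\beta|t|/2}$. As $u\ge r/3$, it follows that

$$\int(|u+t|\wedge1)^{-1/4}\,d|\nu|(t)\lesssim1.\tag{6.5}$$

For an $h$-test $\Phi$, the formula for differentiating a Gaussian expectation with respect to the covariance ([Plackett54], [Price58]) reads

$$\partial_\theta\mathbb E[\Phi]=\frac12\sum_{\alpha,\alpha'}\partial_\theta q(t_\alpha-t_{\alpha'})\,\mathbb E[\partial_\alpha\partial_{\alpha'}\Phi]=\sqrt h\int\Gamma(u+t)\,d\nu(t),$$

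where

$$\Gamma(\tau):=\sum_{\alpha,\alpha'}k(t_\alpha-t_{\alpha'}-\tau)\,\mathbb E[\partial_\alpha\partial_{\alpha'}\Phi].$$

We have $k(t-t'-\tau)=\int\varphi(t-y)\varphi(t'-y+\tau)\,dy$. In the notation of Lemma 6.2 this means

$$\Gamma(\tau)=\int_0^h\sum_i\mathbb E[\partial_{\varphi_i}\partial_{\bar\varphi_i}\Phi]\,dy.$$

That lemma and (6.5) yield $|\partial_\theta\mathbb E[\Phi]|\lesssim h\sqrt T\min(1,\sqrt h/\varepsilon)$. Integrate over $\theta$ and apply Lemma 6.1. $\square$

**6.4. Theorem.** *Let $0<\varepsilon\le1$ and let $f$ be a quantiser with at most $2/\varepsilon$ thresholds in each interval $[y,y+1)$. Then for $T\ge T_0$*

$$\mathcal R_T(f)\gtrsim T^{-\frac{2s}{2s+3}}+(\varepsilon^2/T)^{\frac{2s}{2s+4}}.$$

*Proof.* As in [Reiß00], we use Assouad's cube. Take $h=h_T$ from (5.1), and choose $L\sim1/h$ points $u_l\in[r/3,2r/3]$ with spacing $2h$. For a small constant $c>0$ put

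$$\gamma:=ch^{s+1/2},\qquad g_\theta:=g_0+\gamma\sum_{l=1}^L\theta_l\psi_{u_l},\qquad\theta\in[-1,1]^L.$$

The supports of the $\psi_{u_l}$ are disjoint. Hence $\|\sum_l\theta_l\psi_{u_l}\|_m\lesssim h^{-m-1/2}$ for every fixed integer $m\ge0$, and interpolation gives $\|g_\theta-g_0\|_s\lesssim c$. By the choice of $g_0$ and the continuity of $v_0$, all $g_\theta$ lie in $\Theta$ if $c$ is small.

By Proposition 6.3, the laws on $\mathcal G_T$ at neighbouring vertices of the cube have total variation distance at most a constant times

$$c\,\min\big(Th^{2s+3},\,Th^{2s+4}\varepsilon^{-2}\big)^{1/2}\le c.$$

For small $c$ this distance is at most $\frac12$. Under that condition, Assouad's lemma [Tsybakov09, Theorem 2.12] states that every estimator of $\theta\in\{-1,1\}^L$ makes, at some vertex, at least $L/4$ errors on average.

Given an estimator $G$, estimate $\theta_l$ by the sign of $\langle G-g_0,\psi_{u_l}\rangle$. Each error contributes at least $\gamma^2\|\Psi\|^2$ to $\|G-g_\theta\|^2$. Thus $\mathcal R_T(f)\gtrsim L\gamma^2\sim h_T^{2s}$. $\square$

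**6.5. Corollary.** *Uniformly in $T\ge T_0$ and $\varepsilon\in(0,\infty]$,*

$$\mathcal R_T(f_\varepsilon)\sim T^{-\frac{2s}{2s+3}}+\big(\min(\varepsilon,1)^2/T\big)^{\frac{2s}{2s+4}}.$$

*In particular, rounding preserves the order $T^{-2s/(2s+3)}$ if and only if $\varepsilon=O(T^{-1/(4s+6)})$. For quantisers with $K=K(T)$ thresholds, $K\gtrsim T^{1/(4s+6)}$ is necessary to preserve this order, and $K=O(T^{1/(4s+6)}\sqrt{\log T})$ suitably placed thresholds are sufficient.*

*Proof.* For $\varepsilon\le1$ combine Theorems 5.1 and 6.4. For $\varepsilon>1$, Theorem 6.4 applies with $1$ in place of $\varepsilon$, and the upper bound holds because $f_\infty$ is a function of $f_\varepsilon$.

Necessity for $K$ thresholds is Theorem 6.4 with $\varepsilon=1/K$. For sufficiency take $\varepsilon=T^{-1/(4s+6)}$ and clip $f_\varepsilon$ at $\pm C\sqrt{\log T}$. The estimator uses $O(T^2)$ values of the path. For large $C$, the probability that clipping changes one of them is $O(T^{-1})$, and the loss is always at most $4S^2$. $\square$

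The required word length is thus $(4s+6)^{-1}\log_2T+O(\log\log T)$ bits. Finally, we show that errors of unknown form must be far smaller than rounding errors.

**6.6. Proposition.** *Suppose that one observes on $[0,T]$ a process $X'$ of which only $\sup_{t\le T}|X'(t)-X(t)|\le T^{-1/2}$ is known. For $T\ge T_0$, the mean squared error of any estimator, maximised over $g\in\Theta$ and over all such joint laws of $(X,X')$, is $\gtrsim(T\log T)^{-2s/(2s+4)}$.*

*Proof.* Take $h:=(T\log T)^{-1/(2s+4)}$ and $g_1:=g_0+ch^s\psi_{r/2}$, which lies in $\Theta$ for small $c$. Let $X_0$ and $X_1$ be the stationary solutions for $g_0$ and $g_1$ driven by the same $W$. Their difference $Z$ is a stationary Gaussian process. By Lemma 2.1(a), its spectral density is

$$\frac{c^2h^{2s}\,|\widehat\psi_{r/2}(\xi)|^2}{2\pi|\chi_{g_0}(i\xi)\chi_{g_1}(i\xi)|^2}\lesssim c^2h^{2s+1}\xi^2|\widehat k(\xi)|^2.$$

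Since $\|k'\|^2\sim h^3$ and $\|k''\|^2\sim h$, both $Z(t)$ and $hZ'(t)$ have standard deviation $\lesssim ch^{s+2}$. Hence $\sup_{[0,h]}|Z|\le|Z(0)|+\int_0^h|Z'|$ has sub-Gaussian norm $\lesssim ch^{s+2}$. A union bound over $O(T^2)$ intervals shows that, for small $c$, the event $\{\sup_{[0,T]}|Z|\le T^{-1/2}\}$ has probability at least $\frac12$.

Under $g_0$ let $X':=X_1$ on this event and $X':=X_0$ otherwise. Under $g_1$ let $X':=X_1$. The two observations coincide with probability at least $\frac12$. Every estimator therefore has risk at least $\frac18\|g_1-g_0\|^2\sim h^{2s}$ in one of the two cases. $\square$
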